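# Proving consistency of binned calibration estimates in classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The miscalibration of a probabilistic classifier is commonly estimated by sorting its predictions into bins. Vaicenavicius et al. (2019) justified this practice by showing that the estimate converges to the expected miscalibration when first the data set grows and then the bins shrink. In this work, we give a two-step proof of their theorem, for any number of classes, any continuous distance function, and bins of any shape. The first step is the strong law of large numbers, and the second is bounded convergence. The argument needs only continuity of the calibration function, in place of Lipschitz continuity. Lastly, we show that a standard approximation removes this assumption too.

## 1 Introduction

A probabilistic classifier is useful for decision making to the extent that its predictions agree with the frequencies of the outcomes that follow them. This agreement can rarely be checked one prediction at a time, since a model may never produce the same output twice. Instead, one pools similar predictions into bins and compares the mean prediction in each bin with the observed class frequencies (Naeini, Cooper, and Hauskrecht 2015; Guo et al. 2017).

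However, pooling can hide errors. If a pedestrian detector is overconfident on half of a bin and underconfident on the other half, the bin may look perfectly calibrated. It is therefore important to know that finer bins eventually reveal all the miscalibration. This is the content of the main theorem of Vaicenavicius et al. (2019, Theorem 1). Their proof evaluates the calibration function at the centroid of every bin, forms an auxiliary sum from these values, and compares the sum with both the estimator and its target.

In this paper, we show that the auxiliary sum is unnecessary. We regard a prediction and its conditional class distribution as a single vector. The expected miscalibration is the mean distance evaluated at this vector, and the large-sample limit of the estimator is the mean distance evaluated at its bin average. Averages of a continuous function over shrinking bins converge to the function, and the theorem follows.

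## 2 Problem formulation

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of an input-label pair $(X,Y)$ with $Y\in\{1,\ldots,m\}$. A fixed measurable classifier $g$ maps inputs to the probability simplex $\Delta\subseteq\mathbb{R}^m$. We write $G:=g(X)$ and $G_j:=g(X_j)$, and encode the label $y$ by the unit vector $e_y\in\Delta$. The *calibration function* is a measurable $\Delta$-valued function $r$ satisfying

$$r(G)=\mathbb{E}[e_Y\mid G]\quad\text{almost surely}. \tag{1}$$

Fix a Borel set $A\subseteq\Delta$ with $\mathbb{P}[G\in A]>0$ and a *distance function* $d\colon\Delta\times\Delta\to[0,\infty)$, which need not be a metric. The quantity to be estimated is the *expected miscalibration*

$$\eta_d:=\mathbb{E}[d(r(G),G)\mid G\in A].$$

If $r$ is specified only on a Borel set that contains $G$ almost surely, we intersect $A$ with that set. Almost surely, this changes none of the quantities below.

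**Example 1 (What a bin sees)**
Suppose $G$ equals $(0.2,0.8)$ or $(0.4,0.6)$ with equal probability, and the corresponding values of $r$ are $(0.1,0.9)$ and $(0.7,0.3)$. For $A=\Delta$ and the total variation distance $d(p,p')=\frac12\|p-p'\|_1$, we have $\eta_d=0.2$. A bin containing both predictions has class frequencies $(0.4,0.6)$ and mean prediction $(0.3,0.7)$, which are at distance $0.1$. Together these two vectors form the average of the two pairs $(r(G),G)$. The value of $r$ at the centroid $(0.3,0.7)$ plays no role, and it is not even determined by (1).

**Structure of the paper** Section 3 introduces bin averages. Section 4 states the results and compares the new proof with the original one. Further examples and all proofs are in Appendix A.

### 2.1 Related work

**Estimating miscalibration** Theorems 1 and 2 below are due to Vaicenavicius et al. (2019), the first under a Lipschitz assumption. Hoarau (2026) follows their centroid argument to prove an analogue for second-order classifiers. We are not aware of a different published proof of the general statement.

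For binary problems, Kumar, Liang, and Ma (2019) describe binning as replacing a model by its bin averages. The closest argument to ours is that of Futami and Fujisawa (2024), who separate sampling error from binning error and bound the latter by comparing bin averages with unbinned values. They obtain finite-sample rates for binary classifiers whose predictions have a density and whose calibration function is Lipschitz, using the triangle inequality for the absolute difference. We make the same separation, but need no inequality for the distance function.

**Histogram regression** Convergence of averages over shrinking cells is a classical ingredient in the theory of partitioning estimates (Nobel 1996; Györfi et al. 2002). The approximation by continuous functions in Proposition 1 is the standard device of that literature. Our contribution is the direct route to the general theorem, and the tools along it are all well known.

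## 3 Theoretical framework

Let $\nu$ be the distribution of $G$ given $G\in A$, and define

$$w(\mu):=(r(\mu),\mu)\in\Delta\times\Delta,\qquad\text{so that}\qquad \eta_d=\int d(w)\,\mathrm{d}\nu .$$

By a *partition* we mean a finite, data-independent partition $\Phi$ of $A$ into Borel sets, called *bins*. Its *mesh* is the largest Euclidean diameter of a bin. For every bin $B$ with $\nu(B)>0$, put

$$w_B:=\frac{1}{\nu(B)}\int_B w\,\mathrm{d}\nu,\qquad w_\Phi(\mu):=w_B\quad\text{for }\mu\in B .$$

The *bin average* $w_\Phi$ is defined $\nu$-almost everywhere. It takes values in $\Delta\times\Delta$, because this set is compact and convex.

## 4 Empirical calibration evaluation

### 4.1 Estimators and their properties

For $B\subseteq\Delta$, let $n_B$ count the indices $j\le n$ with $G_j\in B$. For each bin with $n_B>0$, set

$$\hat p_B:=\frac{n_B}{n_A},\qquad (\hat r_B,\hat g_B):=\frac{1}{n_B}\sum_{j\le n\colon G_j\in B}(e_{Y_j},G_j).$$

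The binned estimator of $\eta_d$ is

$$\hat\eta_{d,\Phi}:=\sum_{B\in\Phi\colon n_B>0}\hat p_B\,d(\hat r_B,\hat g_B).$$

**Theorem 1.** *Assume that $r$ and $d$ are continuous. If the partitions $\Phi_1,\Phi_2,\ldots$ have meshes $\delta_N\to0$, then almost surely*

$$\lim_{N\to\infty}\lim_{n\to\infty}\hat\eta_{d,\Phi_N}=\eta_d .$$

This contains Theorem 1 of Vaicenavicius et al. (2019). Their statement also assumes that $r$ is Lipschitz continuous, and that $d$ is uniformly continuous in its first argument, which is automatic by compactness. The partitions need not be nested, and the bins need not be convex.

The proof consists of the two limits

$$\hat\eta_{d,\Phi_N}\ \xrightarrow{\ n\to\infty\ }\ \int d(w_{\Phi_N})\,\mathrm{d}\nu\ \xrightarrow{\ N\to\infty\ }\ \int d(w)\,\mathrm{d}\nu . \tag{2}$$

Only the second limit uses continuity of $r$, and a few more lines remove that assumption.

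**Proposition 1 (Arbitrary calibration functions).** *Theorem 1 remains true for every measurable calibration function $r$.*

The first limit in (2) also yields the other theorem of Vaicenavicius et al. (2019), by their argument with Jensen's inequality. We include it for completeness and write out the equality case.

**Theorem 2.** *If $d$ is continuous and convex, then every partition $\Phi$ satisfies $\lim_{n\to\infty}\hat\eta_{d,\Phi}\le\eta_d$ almost surely. When $d(p,p')=f(p-p')$ with $f$ convex, the two sides agree exactly when each bin $B$ of positive probability admits a set $S$ such that $\mathbb{P}[r(G)-G\in S\mid G\in B]=1$ and $f$ is affine on the convex hull of $S$.*

The original wording has $f$ affine "almost surely" on the convex hull. We read this as affine on the whole hull. Agreement at almost every value of $r(G)-G$ would not suffice, since any function agrees with an affine one at two points.

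All three results are proved in Appendix A.2. The proof of Theorem 1 uses neither of the other two.

### 4.2 Interpreting the argument

**Comparing the proofs** The original proof is organized around the sum

$$R_N:=\sum_{B\in\Phi_N}\nu(B)\,d\big(r(\bar g_B),\bar g_B\big),\qquad \bar g_B:=\mathbb{E}[G\mid G\in B]. \tag{3}$$

Table 1 lists its steps. In that proof, convergence of $R_N$ is attributed to the definition of the Riemann–Stieltjes integral. For general Borel bins, whose centroids may lie outside them, this stands for a continuity argument of the same kind as our second step. Applying that argument directly to $w_{\Phi_N}$ makes every comparison with $R_N$ superfluous.

| Step in Vaicenavicius et al. (2019), with their equation numbers | Present proof |
|---|---|
| Large-sample limit in each bin, (8) | Strong law of large numbers |
| Lipschitz estimate at the centroids, (9) | Not needed |
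| $\epsilon$–$\delta$ argument in the first variable of $d$, (10) | Not needed |
| Convergence of $R_N$, (12) | Bounded convergence for $w_{\Phi_N}$ |
| Splitting and recombining the errors, (11) and (13) | Not needed |

Table 1: The steps of the two proofs of Theorem 1.

**Size of the binning error** When $r$ is $K$-Lipschitz, $w$ is $\sqrt{1+K^2}$-Lipschitz. A partition of mesh $\delta$ then satisfies $\|w_\Phi-w\|_2\le\sqrt{1+K^2}\,\delta$ almost everywhere. Hence the first limit in (2) gives, almost surely,

$$\Big|\lim_{n\to\infty}\hat\eta_{d,\Phi}-\eta_d\Big|\le\omega_d\big(\sqrt{1+K^2}\,\delta\big),$$

where $\omega_d(t):=\sup\{|d(z)-d(z')|\colon\|z-z'\|_2\le t\}$ is the modulus of continuity of $d$.

## 5 Conclusion

In the large-sample limit, binning replaces the pair formed by a prediction and its conditional class distribution with the average of that pair over a bin. Written in this way, consistency of the binned estimator follows from the strong law of large numbers and bounded convergence. The same description shows that regularity of the calibration function is useful for bounding the binning error but is not needed for consistency.

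# Supplementary material

## A Theoretical results on binned estimators

### A.1 Additional examples

Both examples have $m=2$ and $A=\Delta$. The first shows that the centroid sum (3) can have the wrong limit in the setting of Proposition 1.

**Example 2 (Misleading centroids)**
Let $G=(T,1-T)$ be a calibrated prediction with $T$ uniform on $[0,1]$, and let $d$ be the total variation distance. Then $\eta_d=0$. Condition (1) is satisfied by the function with $r(t,1-t)=(1,0)$ for rational $t$ and $r(t,1-t)=(t,1-t)$ otherwise. With $N$ bins of equal width, the centroids have rational first coordinates $t_i=(2i-1)/(2N)$. Therefore $R_N=\frac1N\sum_{i=1}^N(1-t_i)=\frac12$ for every $N$.

The second shows that continuity of $d$ cannot simply be dropped.

**Example 3 (A discontinuous distance)**
Let $d(p,p')=\mathbb{1}_{\{p\ne p'\}}$, and consider a calibrated constant prediction $(t,1-t)$ with $t$ irrational. Then $\eta_d=0$. Observed frequencies are rational, so $\hat\eta_{d,\Phi}=1$ for every partition and every $n\ge1$.

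### A.2 Proofs

**Theorem 1.** *Assume that $r$ and $d$ are continuous. If the partitions $\Phi_1,\Phi_2,\ldots$ have meshes $\delta_N\to0$, then almost surely*

$$\lim_{N\to\infty}\lim_{n\to\infty}\hat\eta_{d,\Phi_N}=\eta_d .$$

*Proof.* Fix a partition $\Phi$. Bins of probability zero almost surely receive no data, so we omit them. For any other bin $B$, the strong law of large numbers gives, almost surely, $\hat p_B\to\nu(B)$ and

$$(\hat r_B,\hat g_B)=\frac{\frac1n\sum_{j\le n}(e_{Y_j},G_j)\,\mathbb{1}_B(G_j)}{\frac1n\sum_{j\le n}\mathbb{1}_B(G_j)}\ \longrightarrow\ \mathbb{E}[(e_Y,G)\mid G\in B]=w_B,$$

where the last equality follows from (1). Since $d$ is continuous and $\Phi$ is finite,

$$\lim_{n\to\infty}\hat\eta_{d,\Phi}=\sum_{B}\nu(B)\,d(w_B)=\int d(w_\Phi)\,\mathrm{d}\nu . \tag{4}$$

Almost surely, this holds for all of the countably many partitions $\Phi_N$ at once.

For $\nu$-almost every $\mu$, each $w_{\Phi_N}(\mu)$ is an average of values of $w$ at points within distance $\delta_N$ of $\mu$. As $w$ is continuous, $w_{\Phi_N}(\mu)\to w(\mu)$. The function $d$ is continuous on a compact set, hence bounded, so bounded convergence gives $\int d(w_{\Phi_N})\,\mathrm{d}\nu\to\int d(w)\,\mathrm{d}\nu=\eta_d$. $\square$

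**Proposition 1 (Arbitrary calibration functions).** *Theorem 1 remains true for every measurable calibration function $r$.*

*Proof.* The derivation of (4) did not use continuity of $r$. For an integrable $\mathbb{R}^{2m}$-valued function $v$, write $\|v\|:=\int\|v\|_2\,\mathrm{d}\nu$ and define $v_\Phi$ as in Section 3. Bin averaging is linear, and $\|v_\Phi\|\le\|v\|$ by the triangle inequality in each bin.

Continuous functions are dense in $L^1$ of any finite Borel measure on $\mathbb{R}^m$ (Rudin 1987, Theorems 2.18 and 3.14). Given $\epsilon>0$, we may thus choose a continuous $v\colon\Delta\to\mathbb{R}^{2m}$ with $\|w-v\|\le\epsilon$. As in the preceding proof, $v_{\Phi_N}\to v$ almost everywhere and boundedly. Therefore

$$\|w_{\Phi_N}-w\|\le\|(w-v)_{\Phi_N}\|+\|v_{\Phi_N}-v\|+\|v-w\|\le2\epsilon+o(1).$$

Since $\epsilon$ is arbitrary, $w_{\Phi_N}\to w$ in $L^1(\nu)$, and hence in measure. As $d$ is uniformly continuous and bounded, $\int d(w_{\Phi_N})\,\mathrm{d}\nu\to\eta_d$. $\square$

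**Theorem 2.** *If $d$ is continuous and convex, then every partition $\Phi$ satisfies $\lim_{n\to\infty}\hat\eta_{d,\Phi}\le\eta_d$ almost surely. When $d(p,p')=f(p-p')$ with $f$ convex, the two sides agree exactly when each bin $B$ of positive probability admits a set $S$ such that $\mathbb{P}[r(G)-G\in S\mid G\in B]=1$ and $f$ is affine on the convex hull of $S$.*

*Proof.* Jensen's inequality gives $\nu(B)\,d(w_B)\le\int_B d(w)\,\mathrm{d}\nu$ in each bin of positive probability. Summing and using (4) proves the bound, with equality exactly when it holds in every such bin.

Fix such a bin, and let $U$ have the distribution of $r(G)-G$ given $G\in B$, with mean $u$. Equality in this bin means $\mathbb{E}[f(U)]=f(u)$. The variable $U$ lies in the compact convex set $D:=\{p-p'\colon p,p'\in\Delta\}$. The function $f$ is continuous on $D$, because $d$ is continuous and $(p,p')\mapsto p-p'$ is a quotient map from the compact set $\Delta\times\Delta$ onto $D$.

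Suppose that $S$ exists. We may assume $S\subseteq D$. By continuity, $f$ is affine on the closed convex hull of $S$. This hull contains $u$ and almost surely contains $U$, so $\mathbb{E}[f(U)]=f(u)$.

For the converse we use two facts about a convex set $C$ (Rockafellar 1970, Theorems 11.6 and 23.4):

(i) Every point of $C$ outside its relative interior lies on a supporting hyperplane that does not contain $C$.

(ii) At every point of the relative interior, a finite convex function on $C$ has an affine minorant that agrees with it at that point.

Let $C$ be the closed convex hull of the support of $U$, so that $u\in C\subseteq D$. A supporting hyperplane through the mean $u$ contains $U$ almost surely, and hence contains $C$. By (i), $u$ is in the relative interior of $C$. By (ii), there is an affine function $\ell\le f$ on $C$ with $\ell(u)=f(u)$. If $\mathbb{E}[f(U)]=f(u)$, then the nonnegative variable $f(U)-\ell(U)$ has mean zero. Thus $U$ almost surely belongs to the convex set $S:=\{x\in C\colon f(x)\le\ell(x)\}$, on which $f=\ell$. $\square$
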